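# How much independence is needed for adaptive wavelet estimation of a component of a mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the density of one component of a mixture with known varying concentrations when the observations are only $k$-wise independent, $k\ge4$. The components lie in a periodic Besov ball of smoothness $s>1/r$ and integrability $0<r\le2$, the concentrations satisfy a nondegeneracy condition, and the risk is the mean integrated squared error. We find, up to logarithmic factors, the trade-off between the risk at a single smooth density and the maximal risk on the ball. It follows that an estimator which adapts to arbitrarily high smoothness can keep the rate exponent of the independent case on the ball if and only if $2\lfloor k/4\rfloor-1\ge s/(s+1/2-1/r)$. For $1\le r<2$ this means $k\ge8$.

*Key words and phrases.* Wavelets, mixtures with varying concentrations, $k$-wise independence, adaptation, discrepancy principle.

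## 1. Introduction

Pokhyl'ko [1] used the weights of Maĭboroda [2] to construct two wavelet estimators of a component of a mixture. The bounds for the linear estimator rest on variances, so they remain true for pairwise independent observations. The bound for the adaptive estimator, stated for $1\le r\le2$ and $s>1/r$, uses joint independence through the Bernstein inequality. We ask how much independence adaptation really requires.

For independent samples, adaptation over Besov balls was obtained in [3] up to a logarithm and in [4] without it. Weakly dependent samples are treated in [5] and [6], and thresholding under moment conditions on independent noise in [7]. Closest to our method is [8], where a discrepancy principle selects among linear estimators, and where the basic bound is noted to need only four moments of the noise. Extremal $k$-wise independent laws are studied in [9] and [10]. We know of no published work that determines the price of adaptation in mean square under $k$-wise independence, even for identically distributed observations.

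Let $n$ be the effective sample size defined in Section 2, and put $s'=s+1/2-1/r$. We work on the circle, under Condition A below. Consider the estimators whose risk at the uniform density is at most $n^{-1+o(1)}$, as it must be if they adapt to every smoothness. For $1\le r<2$ and $s>1/r$, their best rate on the ball is $n^{-2\bar s/(2\bar s+1)+o(1)}$, where $\bar s$ is as follows.

| $k$ | $4,\ 5$ | $6,\ 7$ | $\ge8$ |
|---|---|---|---|
| $\bar s$ | $s'$ | $(s+s')/2$ | $s$ |

The first entry is the rate of linear estimators, and the last is the rate for independent data. The loss for $4\le k\le 7$ is caused by adaptation alone. For $r<1$ further thresholds appear, one at every larger multiple of four.

In Section 4 we construct the estimator and bound its risk. In Section 5 we prove the lower bound and derive the statements above.

## 2. Setting of the problem

Let $X_1,\dots,X_N$ take values in the circle $\mathbf T=[0,1)$, and let $X_\nu$ have the density
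$$\sum_{i=1}^M w_i(\nu)p_i(x). \tag{1}$$
The concentrations $w_i(\nu)\ge0$ are known and $\sum_iw_i(\nu)=1$. The densities $\mathbf p=(p_1,\dots,p_M)$ are unknown, and we estimate $p_l$.

Put $\langle x,y\rangle_N=N^{-1}\sum_\nu x(\nu)y(\nu)$, and suppose that $\Gamma_N=(\langle w_i,w_{i'}\rangle_N)$ is nonsingular. The weights of [1], [2] are $a_l=\sum_i(\Gamma_N^{-1})_{li}w_i$. They satisfy $\langle a_l,w_i\rangle_N=\delta_{li}$ and $\langle a_i,a_l\rangle_N=(\Gamma_N^{-1})_{il}$. The following condition is assumed throughout.

**Condition A.** $|\langle a_i,a_l\rangle_N|\le A\langle a_l,a_l\rangle_N$ for $i=1,\dots,M$.

By the Cauchy–Schwarz inequality, it holds with $A=1$ for the component with the largest $\langle a_l,a_l\rangle_N$. Since $\langle a_l,a_l\rangle_N\ge1$, it holds for every component with $A=\lambda_{\min}(\Gamma_N)^{-1/2}$.

Put
$$n=\frac N{\langle a_l,a_l\rangle_N},\qquad v_i=\frac{\langle a_i,a_l\rangle_N}{\langle a_l,a_l\rangle_N},\qquad \tilde a_\nu=\frac{a_l(\nu)}{\langle a_l,a_l\rangle_N},$$
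and assume that $n\ge2$. Then
$$v_l=1,\qquad \tilde a_\nu=\sum_iv_iw_i(\nu),\qquad |v_i|,\ |\tilde a_\nu|\le A,\qquad \sum_\nu\tilde a_\nu^2=n. \tag{2}$$
Identically distributed observations correspond to $M=1$ and $n=N$.

The observations are *$k$-wise independent* if any $k$ or fewer of them are independent. Define
$$R_k(\hat p,\mathbf p)=\sup \mathsf E\|\hat p-p_l\|_2^2,$$
where the supremum is over all $k$-wise independent laws with marginals (1). The risk for jointly independent observations is denoted by $R_\infty$. Clearly $R_\infty\le R_k$.

**Problem.** Suppose that $R_k(\hat p,\mathbf p^0)\le D/n$ at one point $\mathbf p^0$. How small can the maximal risk of $\hat p$ on a Besov ball be?

Formulating adaptation in this way goes back to Lepski [11] and to Brown and Low [12].

## 3. Auxiliary results

Let $\{1\}\cup\{\psi_{ji}:j\ge0,\ 0\le i<2^j\}$ be the periodized Meyer basis [13]. It is orthonormal, and
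$$\sum_i|\psi_{ji}(x)|\le C2^{j/2},\qquad \|\psi_{ji}\|_1\le C2^{-j/2}. \tag{3}$$
Throughout the paper,
$$0<r\le2,\qquad 0<q\le\infty,\qquad s>1/r,\qquad \Delta=\frac1r-\frac12,\qquad s'=s-\Delta>\frac12 .$$

**Definition 1.** Let $\beta_j=(\beta_{ji})_i$ be the wavelet coefficients of $f$ at level $j$, and let
$$\|f\|_{srq}=\Big|\int f\Big|+\big\|(2^{js'}\|\beta_j\|_r)_{j\ge0}\big\|_q$$
be the Besov (quasi-)norm. The ball $\mathcal B=\mathcal B(s,r,q,L)$ consists of the vectors $\mathbf p$ of densities such that $\|p_i\|_{srq}\le L$ for all $i$.

These densities are uniformly bounded, by (3) and because $s'>1/2$.

**Definition 2.** For $k\ge4$ put $m=\lfloor k/2\rfloor$, $b=\lfloor k/4\rfloor$, and
$$s_k=\begin{cases}(m-1)s',& m\text{ even},\\[2pt] \min\big\{(m-1)s',\ \tfrac12(s+(m-2)s')\big\},& m\text{ odd}.\end{cases}$$
For $D\ge1$ put
$$\Psi_k(D)=n^{1/(2s+1)}+\big(nD^{-2s'}\big)^{1/(2s_k+1)} .$$

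For both parities of $m$, we have $s_k\ge s$ if and only if $2b-1\ge s/s'$.

The constants $C,c>0$ may depend on $k,A,s,r,q,L$ and, in Section 5, on a fixed density $p^0$. They do not otherwise depend on $N$, $M$, $D$ or the concentrations.

Fix a $C^\infty$ function $\varphi$ supported in $(0,1)$ such that $\int\varphi=0$ and $\|\varphi\|_2=1$. The next statement is the single-level case of the smooth atomic decomposition.

**Proposition A** (see [14]). *Let $K$ be a power of two and $\varphi_i(x)=\sqrt K\varphi(Kx-i)$, $0\le i<K$. Then $\|\sum_i\omega_i\varphi_i\|_{srq}\le CK^{s'}\|\omega\|_r$ for all $\omega\in\mathbf R^K$.*

For signs $\sigma_\nu=\pm1$ we write $\sigma^S=\prod_{\nu\in S}\sigma_\nu$, and similarly for other vectors.

**Proposition B** ([10, proof of Theorem 1.1]). *Let $I$ be a finite set. Let numbers $\alpha_S$, $S\subset I$, $1\le|S|\le k$, satisfy $\sum\alpha_S^2\le e^{-2k}$. Then some law on $\{-1,1\}^I$ has $\mathsf E\sigma^S=\alpha_S$ for all these $S$.*

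Indeed, otherwise separation gives a polynomial $f=\sum_{|S|\le k}f_S\sigma^S\ge0$ with $f_\emptyset+\sum f_S\alpha_S<0$. This contradicts the hypercontractive bound $\|f\|_2\le e^k\|f\|_1=e^kf_\emptyset$.

We always take the solution whose probability vector has the least Euclidean norm. It depends measurably on $\alpha$, and it is uniform for $\alpha=0$.

**Efron–Stein inequality** ([15, Theorem 3.1]). *Let $Z$ be a square-integrable function of independent variables $X_\nu$, and let $Z^\nu$ be a function of all of them except $X_\nu$. Then $\operatorname{Var}Z\le\sum_\nu\mathsf E(Z-Z^\nu)^2$.*

## 4. Construction of an adaptive estimator

Fix $k\ge4$ and $D\ge1$, and put $\gamma=2b-2$. For a level $j$ with $K=2^j\le n$, let
$$z_{\nu i}=n^{-1/2}\tilde a_\nu\psi_{ji}(X_\nu),\qquad y_i=\sum_\nu z_{\nu i}.$$
We omit $j$ from this notation. The variable $n^{-1/2}y_i$ is the unbiased estimator, used in [1], of the coefficient $\beta_{ji}$ of $p_l$.

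Let $V_i$ be the sum of the products $z_{\nu_1i}\cdots z_{\nu_{2b}i}$ over all tuples in which no index occurs exactly once. For example, $V_i=\sum_\nu z_{\nu i}^2$ if $b=1$, and $V_i=3(\sum_\nu z_{\nu i}^2)^2-2\sum_\nu z_{\nu i}^4$ if $b=2$. Put
$$V=\sum_iV_i,\qquad G(t)=\sum_i\min(|y_i|,t)^{2b},\qquad \tau=K/D,\qquad T=\tau^{1/(2m-2)}.$$

If $K\le D$, set $\hat t_j=0$. If $K>D$, let $\hat t_j$ be the least $t\in[1,T]$ such that
$$G(t)\ge V+\tau t^{-\gamma}, \tag{4}$$
and let $\hat t_j=T$ if there is no such $t$. With $\eta_t(y)=\operatorname{sign}(y)(|y|-t)_+$, the estimator is
$$\hat p^{\,D}=1+n^{-1/2}\sum_{j:\,2^j\le n}\ \sum_i\eta_{\hat t_j}(y_i)\,\psi_{ji}. \tag{5}$$
It does not depend on $s,r,q,L$.

In the next two lemmas $\mathbf p\in\mathcal B$, the observations are $k$-wise independent, and the level is fixed. We treat small coefficients as part of the noise and write
$$\theta_i=\sqrt n\,\beta_{ji},\qquad \vartheta_i=\theta_i\mathbf 1_{|\theta_i|>1},\qquad \zeta_i=y_i-\vartheta_i,$$
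$$H(t)=\sum_i\min(\theta_i^2,t^2),\qquad Z=\sum_i\zeta_i^{2b}-V.$$

**Lemma 1.** *We have $\mathsf E(y_i-\theta_i)^{2m}\le C$, $\mathsf E\zeta_i^{2m}\le C$, and*
$$|\mathsf EZ|\le C\big(\sqrt K+H(1)\big),\qquad \operatorname{Var}Z\le CK .$$

*Proof.* After expansion, every term involves at most $\max(2m,4b)\le k$ observations. We may therefore assume joint independence. By (2) and (3),
$$\sum_i|z_{\nu i}|\le C|\tilde a_\nu|\sqrt{K/n}\le C,\qquad \mathsf E|z_{\nu i}|\le \frac{C|\tilde a_\nu|}{\sqrt{nK}}. \tag{6}$$
Put $\bar z_{\nu i}=z_{\nu i}-\mathsf Ez_{\nu i}$. For every fixed integer $a\ge2$, it follows that
$$\sum_\nu\mathsf E|z_{\nu i}|^a\le C\Big(\frac Kn\Big)^{(a-2)/2},\qquad \sum_\nu|\mathsf Ez_{\nu i}^a-\mathsf E\bar z_{\nu i}^a|\le C\sum_\nu(\mathsf E|z_{\nu i}|)^2\le\frac CK . \tag{7}$$

For $\xi_i=y_i-\theta_i$ we have
$$\mathsf E\xi_i^a=\sum_\Pi\ \sum_{(\nu_B)\text{ distinct}}\ \prod_{B\in\Pi}\mathsf E\bar z_{\nu_Bi}^{|B|},$$
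where $\Pi$ runs over the partitions of $\{1,\dots,a\}$ without singletons. By (7), every fixed moment of $\xi_i$ is bounded. The same is true of $\zeta_i$, since $|\zeta_i-\xi_i|\le1$.

A partition of odd order without singletons has a block of size at least three. Hence $|\mathsf E\xi_i^{2b-1}|\le C\sqrt{K/n}$. The mean of $V_i$ is given by the same formula with $a=2b$ and $z$ in place of $\bar z$. Replacing the factors one at a time and using (7), we get $|\mathsf EV_i-\mathsf E\xi_i^{2b}|\le C/K$. The binomial formula now yields
$$|\mathsf EZ|\le C\big(1+\sqrt{K/n}\,\|\theta\|_1+H(1)\big).$$
Since $\|\theta\|_1\le\sqrt K\|\theta\|_2\le L\sqrt n\,K^{1/2-s'}\le L\sqrt n$, the bound for the mean follows.

Let $F_i=\zeta_i^{2b}-V_i$, and let $F_i^\nu$ be obtained from $F_i$ by replacing $z_{\nu i}$ with zero. Then $|F_i-F_i^\nu|\le|z_{\nu i}|U_{\nu i}$, where
$$U_{\nu i}=C\Big(1+|\zeta_i-z_{\nu i}|+\sum_{\nu'\ne\nu}z_{\nu'i}^2\Big)^{2b}.$$
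This variable is independent of $X_\nu$. Expanding over partitions and using (7) again shows that $\mathsf EU_{\nu i}^2\le C$. The Efron–Stein and Cauchy–Schwarz inequalities, together with (6), give
$$\operatorname{Var}Z\le\sum_\nu\mathsf E\Big[\sum_i|z_{\nu i}|\cdot\sum_i|z_{\nu i}|U_{\nu i}^2\Big]\le C\sum_\nu\tilde a_\nu^2\,\frac Kn=CK.\qquad\square$$

**Lemma 2.** *If $D<K\le n$, then for every nonrandom $t\in[1,T]$*
$$\mathsf E\|\eta_{\hat t_j}(y)-\theta\|_2^2\le C\big(D+H(t)+Kt^{2-2m}+\tau t^{-2\gamma}\mathbf 1_{t<T}\big). \tag{8}$$

*Proof.* As in [8, Proposition 2.1], we compare two estimators through a monotone residual. Write $\hat t=\hat t_j$. For $u\ge1$ put
$$\bar H(u)=\sum_i\min(\vartheta_i^2,u^2)(1+\zeta_i^{2b}),\qquad W(u)=u^{-\gamma}\sum_i(\zeta_i^{2b}-u^{2b})_+ .$$
The function $\bar H$ is nondecreasing. By Lemma 1, $\mathsf E\bar H(t)\le CH(t)$ and $\mathsf EW(t)\le CKt^{2-2m}$. We shall use the elementary inequality
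$$(u'-u)^2\le u^{-\gamma}(u'^{\,2b}-u^{2b}),\qquad u'\ge u>0. \tag{9}$$
We first prove three bounds that hold simultaneously for all $u\ge1$.

First, $|\eta_u(y_i)-\vartheta_i|\le(|\zeta_i|-u)_++2\min(|\vartheta_i|,u)$. By (9),
$$\|\eta_u(y)-\vartheta\|_2^2\le2W(u)+8\bar H(u). \tag{10}$$

Second, the number $a=\min(|\vartheta_i|,u)$ is either zero or lies in $[1,u]$. Therefore
$$\big|\min(|y_i|,u)^{2b}-\min(|\zeta_i|,u)^{2b}\big|\le2b\,a(|\zeta_i|+a)^{2b-1}\le Cu^\gamma a^2(1+\zeta_i^{2b}).$$
Since $\sum_i\min(|\zeta_i|,u)^{2b}=V+Z-u^\gamma W(u)$, we obtain
$$\big|u^{-\gamma}(G(u)-V)+W(u)\big|\le u^{-\gamma}|Z|+C\bar H(u). \tag{11}$$

Third, Lemma 1 gives $|Z|\le Z_0+CH(1)$, where $\mathsf EZ_0^2\le CK$. Put $Z_1=Z_0^2/\tau+CH(1)$. Then
$$u^{-\gamma}|Z|\le\tau u^{-2\gamma}+Z_1,\qquad \mathsf EZ_1\le C(D+H(1)). \tag{12}$$

Suppose that $\hat t<t$. Then (4) holds at $\hat t$. Applying (11) and (12) with $u=\hat t$, we see that the terms $\tau\hat t^{-2\gamma}$ cancel, so $W(\hat t)\le Z_1+C\bar H(t)$. By (10),
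$$\|\eta_{\hat t}(y)-\vartheta\|_2^2\le 2Z_1+C\bar H(t).$$

Suppose that $\hat t>t$, which is possible only if $t<T$. By continuity, $G(\hat t)\le V+\tau \hat t^{-\gamma}\le V+\tau t^{-\gamma}$. Hence (9), (11) and (12) give
$$\|\eta_{\hat t}(y)-\eta_t(y)\|_2^2\le t^{-\gamma}(G(\hat t)-G(t))\le2\tau t^{-2\gamma}+Z_1+W(t)+C\bar H(t).$$
In this case, and also when $\hat t=t$, we then use (10) with $u=t$.

It remains to take expectations and to note that $\|\theta-\vartheta\|_2^2\le H(1)\le H(t)$. $\square$

Call the parameters *exceptional* if $r<2$ and $s/s'\in\{2b-1,m\}$. This never happens for $r\ge1$, because $1<s/s'<2$ when $1\le r<2$.

**Theorem 1.** *Let Condition A hold, $k\ge4$, $D\ge1$, $0<r\le2$ and $s>1/r$. If the parameters are not exceptional, then*
$$\sup_{\mathbf p\in\mathcal B}R_k(\hat p^{\,D},\mathbf p)\le \frac Cn\big(D\ln n+\Psi_k(D)\big).$$
*In the exceptional cases the bound holds with $\Psi_k(D)\ln n$ in place of $\Psi_k(D)$. If $\mathbf p\in\mathcal B$ and $p_l\equiv1$, then $R_k(\hat p^{\,D},\mathbf p)\le CD\ln n/n$.*

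*Proof.* The levels with $2^j>n$ contribute at most $Cn^{-2s'}\le C/n$. Denote the contribution of any other level by $E_j/n$.

We always have $E_j\le CK$. This follows from Lemma 1 if $K\le D$, and from (8) with $t=1$ otherwise. For $K>D$, the choice $t=T$ gives $E_j\le C(D+H(T))$, which proves the last assertion. If $r=2$, the two bounds give $E_j\le C\min(K,\,D+nK^{-2s})$, and the theorem follows by summation. From now on let $r<2$.

Fix $x\ge D$. We look for a condition ensuring that $E_j\le Cx$, and we may assume that $K>x$. Let $\lambda$ be the least number in $[1,T^2]$ such that

- $K\lambda^{1-m}\le x$, and
- either $\lambda=T^2$ or $\tau\lambda^{-\gamma}\le x$.

It exists because $KT^{2-2m}=D\le x$, and it exceeds $1$ because $K>x$. Lemma 2 gives $E_j\le C(x+H(\sqrt\lambda))$.

Put $u=\min(\lambda,x)\in[1,x]$. The minimality of $\lambda$ and the bound $\lambda\le T^2$ imply that
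$$K\ge K_1(u):=xu^{m-1}\qquad\text{or}\qquad K\ge K_2(u):=D\max(u^{m-1},\,xu^{2b-2}). \tag{13}$$
Further, $H(\sqrt\lambda)\le\min(\lambda^{r\Delta}\|\theta\|_r^r,\ \|\theta\|_r^2)$ and $\|\theta\|_r^2\le L^2nK^{-2s'}$. Thus $E_j\le Cx$ provided that
$$\Phi(u,K):=K^{2s'}x^{1+2\Delta}u^{-2\Delta}\ge n. \tag{14}$$

For $e=1,2$, the function $\ln\Phi(u,K_e(u))$ is piecewise linear in $\ln u$ on $1\le u\le x$. Each slope equals $2(ms'-s)$ or $2((2b-1)s'-s)$. The endpoints of the pieces are listed below.

| $(u,K)$ | $\Phi(u,K)$ |
|---|---|
| $(1,x)$ | $x^{2s+1}$ |
| $(x,x^m)$ | $x^{1+2ms'}$ |
| $(1,Dx)$ | $D^{2s'}x^{2s+1}$ |
| $(x,Dx^{m-1})$ | $D^{2s'}x^{1+2(m-1)s'}$ |
| $(\sqrt x,Dx^b)$, for odd $m$ only | $D^{2s'}x^{1+s+(m-2)s'}$ |

Since $x\ge D\ge1$, each of these values is at least
$$\min\big(x^{2s+1},\,D^{2s'}x^{2s_k+1}\big)\ge n\min\big(1,\,x/\Psi_k(D)\big)^{C}.$$
Hence (14) holds for $x=x_*:=\max(D,\Psi_k(D))$, and $\sum_jE_j\le Cx_*\ln n$. This settles the exceptional cases.

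In the other cases all slopes are nonzero. Let $J(x)$ be the set of values of $\log_2K$ in the table. Start from the endpoint of the relevant piece at which $\Phi$ is smaller. Move along the piece to $u$, and then increase the second argument from $K_e(u)$ to $K$. On both parts of this path, $\ln\Phi$ increases by at least a fixed multiple of the absolute change in the logarithm of the second argument. Therefore
$$\Phi(u,K)\ge n\min\big(1,\,x/\Psi_k(D)\big)^{C}\,2^{c\operatorname{dist}(j,J(x))}.$$
Put $d_j=\operatorname{dist}(j,J(x_*))$, and take $x=\max(D,2^{-\delta d_j}x_*)$ at level $j$. Then $\operatorname{dist}(j,J(x))\ge(1-m\delta)d_j$, so (14) holds if $\delta>0$ is a small enough constant. The set $J(x_*)$ has at most five points, and so
$$\sum_jE_j\le C\sum_j\big(D+2^{-\delta d_j}x_*\big)\le C(D\ln n+x_*).\qquad\square$$

*Remark.* Let $1\le r\le2$, so that $\Delta<s'$. If $s$ is known, the choice $D=\max(1,n^{1/(2s+1)}/\ln n)$ gives the risk $O(n^{-2s/(2s+1)})$ already for $k=4$. In this range, the losses found below are therefore due to adaptation.

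## 5. A lower bound and the threshold for adaptation

We construct a $k$-wise independent sample from a smooth density which, with a small but not negligible probability, imitates an independent sample from a density with spikes. The circle is divided into $K$ cells, and each cell receives a random *state* $h^i\in\mathbf R^m$. The coordinate $h^i_d$ will govern the correlations of order $2d$ inside cell $i$.

Let $\Lambda$ be a finitely supported measure on the arrays $(h^i)_{0\le i<K}$. Its *moments* are the integrals
$$\int h^{i_1}_{d_1}\cdots h^{i_\rho}_{d_\rho}\,d\Lambda,\qquad \rho\ge1,\quad i_1,\dots,i_\rho\text{ distinct},\quad d_1+\dots+d_\rho\le m .$$
We call $(d_1,\dots,d_\rho)$ the type of the moment, $\rho$ its length, and $d_1+\dots+d_\rho$ its degree.

Cancelling moments by adding a correcting measure is an idea taken from [10]. A direct use of Proposition B would cost too much mass here, so the largest moments are cancelled by hand.

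**Lemma 3.** *Let $0<h_0<1\le\lambda$. Suppose that either $\mu=1$, or $m$ is odd and $\mu=\lambda$. Suppose also that*
$$h_0^{-2}\lambda^{m-1}\le K\le\mu\lambda^m, \tag{15}$$
*and put $\varkappa=\mu\lambda^m/K$. Under the law $\Lambda_0$, let the states be independent, equal to $h^*=(\lambda,\lambda^2,\dots,\lambda^m)$ with probability $\mu/K$ and to $0$ otherwise. Then there is a finitely supported measure $\Lambda_1\ge0$ on $[-h_0,h_0]^{mK}$, of mass at most $C(m,h_0)\varkappa$, such that all moments of $\Lambda_0+\Lambda_1$ vanish.*

*Proof.* A moment of $\Lambda_0$ of length $\rho$ and degree $d$ equals $(\mu/K)^\rho\lambda^d$. Call a contribution to a moment of length $\rho$ *small* if it is $O(\varkappa K^{-\rho/2})$. Let $e_1,\dots,e_m$ be the unit vectors of $\mathbf R^m$. By (15), $\varkappa\ge1$, and all the states used below lie in $[-h_0,h_0]^m$.

*Step 1.* Add mass $1$ at the array whose states all equal $-(\mu\lambda/K)e_1$. This cancels the moments of type $(1,\dots,1)$ of odd length, doubles those of even length, and changes no others.

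*Step 2.* For each $d=2,\dots,m$, add mass $\varkappa/h_0$ at the array whose states all equal $-h_0\lambda^{d-m}e_d$. Now all moments of length one vanish.

The other contributions of this step have type $(d,\dots,d)$, where $\rho\ge2$ and $\rho d\le m$. They do not exceed $\varkappa\lambda^{-\rho(m-d)}$ in absolute value. Here $2(m-d)\ge m$, and $2(m-d)\ge m+1$ if $m$ is odd. Thus $\lambda^{2(m-d)}\ge\mu\lambda^m\ge K$, and these contributions are small.

*Step 3.* If $\mu=1$, the moments of $\Lambda_0$ of length $\rho\ge2$ are at most $\varkappa K^{1-\rho}$. They are small, and we pass to Step 4. If $m$ is odd and $\mu=\lambda$, the moments of $\Lambda_0$ behave as follows.

- Those of length two and degree less than $m$ are at most $\varkappa/K$, and so are small.
- If $m\ge5$, then $\lambda\le K^{1/4}$. Those of length $\rho\ge3$ are at most $\varkappa(\lambda/K)^{\rho-1}\le\varkappa K^{-\rho/2}$, and so are small.
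- If $m=3$, the only type of length three is $(1,1,1)$, which was cancelled in Step 1.

There remain the moments of type $(d,m-d)$ with $1\le d<m/2$. Each of them equals $\varkappa\lambda/K$. For each such $d$, add mass $\varkappa/2$ at each of the two constant arrays with states
$$\pm K^{-1/2}(e_d-\lambda e_{m-d}).$$
Since $m-d>m/2$, the only types affected that contain $m-d$ are $(m-d)$ and $(d,m-d)$. They receive $0$ and $-\varkappa\lambda/K$, respectively. The contributions to the types $(d,\dots,d)$ are small.

*Step 4.* All moments are now small. There are at most $(mK)^\rho$ moments of length $\rho$, so the sum of the squares of all moments is at most $C\varkappa^2$. Put $h^i_d=h_0\sigma_{id}$ and apply Proposition B, with $m$ in place of $k$, to these $mK$ signs. For a large constant $C'$, we obtain a law whose moments equal the current ones multiplied by $-1/(C'\varkappa)$. Adding this law with mass $C'\varkappa$ completes the construction. $\square$

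Fix a density $p^0$ such that $\min p^0>0$ and $\|p^0\|_{srq}<L$, and put $\mathbf p^0=(p^0,\dots,p^0)$. Let $K$ be a power of two. For $\omega\in\{-1,0,1\}^K$ define
$$g_\omega=\sqrt{\lambda/n}\,\sum_i\omega_i\varphi_i,\qquad \mathbf p^\omega=(p^0+v_1g_\omega,\dots,p^0+v_Mg_\omega).$$
If $\lambda K/n$ is small, the entries of $\mathbf p^\omega$ are densities. By (2), the component $l$ is $p^0+g_\omega$, and the density (1) is $p^0+\tilde a_\nu g_\omega$. Let $\Omega$ be the set of $\omega$ having between $\mu/2$ and $16\mu$ nonzero entries.

**Lemma 4.** *There are constants $h_0,\varepsilon_0\in(0,1)$, $C_1$ and $n_0$ with the following property. Suppose that $n\ge n_0$, the assumptions of Lemma 3 hold, and $\lambda K^{2s'}\le\varepsilon_0n$. Then every estimator satisfies*
$$C_1\varkappa\,R_k(\hat p,\mathbf p^0)+\max_{\omega\in\Omega}R_\infty(\hat p,\mathbf p^\omega)\ge\frac{\mu\lambda}{128\,n}. \tag{16}$$

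*Proof.* We first reduce the observations to signs. Take independent pairs $(Y_\nu,Y'_\nu)$ as follows. The variable $Y_\nu$ has density $p^0$. Given that it lies in the cell $[i/K,(i+1)/K)$, the variable $Y'_\nu$ is an independent draw from $p^0$ conditioned on the same cell. In this case we write $\nu\in I_i$ and put
$$u_\nu=\frac{\tilde a_\nu}{\sqrt n}\Big(\frac{\varphi_i(Y_\nu)}{p^0(Y_\nu)}-\frac{\varphi_i(Y'_\nu)}{p^0(Y'_\nu)}\Big).$$
Then $|u_\nu|\le C|\tilde a_\nu|\sqrt{K/n}$, so $\sqrt\lambda\,|u_\nu|\le1$ for small $\varepsilon_0$. Given signs $\sigma_\nu$, set $X_\nu=Y_\nu$ if $\sigma_\nu=1$, and $X_\nu=Y'_\nu$ otherwise.

Under the law $P_\omega$, let the signs be conditionally independent given the pairs, with means $\sqrt\lambda\,\omega_iu_\nu$ for $\nu\in I_i$. Put $\chi=\tilde a_\nu g_\omega/p^0$. Each pair is exchangeable, and $\mathsf E(\chi(Y'_\nu)\mid Y_\nu)=0$. Thus, for bounded $f$,
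$$\mathsf E_\omega f(X_\nu)=\mathsf Ef(Y_\nu)\big(1+\chi(Y_\nu)-\chi(Y'_\nu)\big)=\int f\,(p^0+\tilde a_\nu g_\omega).$$
So $P_\omega$ produces an independent sample from the mixture $\mathbf p^\omega$.

Let $\mathcal E$ be the event that $\sum_{\nu\in I_i}u_\nu^2\le C_0$ for all $i$. The sum $\sum_\nu\tilde a_\nu^2\mathbf 1_{\nu\in I_i}$ has independent terms in $[0,A^2]$ and mean at most $Cn/K$. For a suitable $C_0$, the Bernstein inequality gives $\mathsf P(\mathcal E^c)\le Ke^{-cn/K}$. Since $K\le n^{1/(2s')}$ and $2s'>1$, we have $\mathsf P(\mathcal E)\ge1/2$ for large $n$.

Put $h_0=e^{-k-C_0/2}$. On $\mathcal E$ we have $\sum_{S\subset I_i}(u^S)^2\le e^{C_0}$. For each $h\in[-h_0,h_0]^m$, Proposition B therefore gives a law of the signs in $I_i$ such that, for $1\le|S|\le k$,
$$\mathsf E\sigma^S=\begin{cases}h_{|S|/2}\,u^S,&|S|\text{ even},\\0,&|S|\text{ odd}.\end{cases} \tag{17}$$
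For $h=0$ this law is uniform. For $h=h^*$ we realize (17) differently: we draw a fair sign $\omega_i$, and then independent signs with means $\sqrt\lambda\,\omega_iu_\nu$.

Now define a law $Q$. First draw the pairs. Outside $\mathcal E$, use fair independent signs. On $\mathcal E$, draw the states from the normalized measure $\Lambda_0+\Lambda_1$, and then draw the signs from the laws just described, independently in different cells.

Let $1\le|S|\le k$, and condition on pairs for which $\mathcal E$ holds. If some $|S\cap I_i|$ is odd, the mean of $\sigma^S$ is zero. Otherwise it is $u^S$ times a moment of degree $|S|/2\le m$, which vanishes by Lemma 3. Thus any $k$ signs are fair, independent, and independent of the pairs. Under $Q$, the $X_\nu$ are therefore $k$-wise independent with density $p^0$.

Let $\pi$ be the law under which the $\omega_i$ are independent and symmetric, with $\pi(\omega_i\ne0)=\mu/K$. The part of $Q$ that comes from $\Lambda_0$ shows that
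$$Q\ge(C_1\varkappa)^{-1}\int P_\omega\,d\pi(\omega)\quad\text{on }\mathcal E .$$
The Paley–Zygmund and Markov inequalities give $\pi(\Omega)\ge1/8-1/16=1/16$. For $\omega\in\Omega$,
$$\|\hat p-p^0\|_2^2+\|\hat p-p^0-g_\omega\|_2^2\ge\tfrac12\|g_\omega\|_2^2\ge\frac{\mu\lambda}{4n}.$$
Integrating over $\mathcal E$ with respect to $P_\omega$, and then over $\Omega$ with respect to $\pi$, we obtain (16). $\square$

**Theorem 2.** *Let Condition A hold, $k\ge4$, $0<r\le2$ and $s>1/r$. Let $p^0$ be a density with $\min p^0>0$ and $\|p^0\|_{srq}<L$. There are $c,c_0>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $D\ge1$. Every estimator with $R_k(\hat p,\mathbf p^0)\le D/n$ satisfies*
$$\sup_{\mathbf p\in\mathcal B}R_k(\hat p,\mathbf p)\ge c\,\frac{\Psi_k(D)}n .$$
*If $D\le c_0\Psi_k(D)$, the same lower bound holds for $\sup_{\mathbf p\in\mathcal B}R_\infty(\hat p,\mathbf p)$.*

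*Proof.* The power $\min(1,r,q)$ of the quasi-norm is subadditive. By Proposition A, it follows that $\mathbf p^\omega\in\mathcal B$ whenever $\lambda K^{2s'}\|\omega\|_r^2/n$ is smaller than a suitable constant.

First take $K$ of order $n^{1/(2s+1)}$, a small constant $\lambda$, and $\omega\in\{-1,1\}^K$. By (2), the Kullback–Leibler divergence between the independent samples corresponding to neighboring $\omega$ is at most $C\lambda$. Assouad's lemma [16, Theorem 2.12] gives the classical bound
$$\sup_{\mathcal B}R_\infty\ge cn^{1/(2s+1)}/n. \tag{18}$$

We now prove the second assertion. Put $\Xi=(nD^{-2s'})^{1/(2s_k+1)}$. In view of (18), we may assume that $\Xi\ge n^{1/(2s+1)}$. Then $\Psi_k(D)\le2\Xi$ and $D\le2c_0\Xi$.

Take $\mu=1$ if $s_k=(m-1)s'$, and $\mu=\lambda$ otherwise. The latter case occurs only for odd $m$. For a small constant $\varepsilon>0$, define $\lambda$ by
$$\mu^{2/r}\lambda^{1+2(m-1)s'}=\varepsilon nD^{-2s'}.$$
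In both cases the left-hand side equals $(\mu\lambda)^{2s_k+1}$. Hence $\mu\lambda=\varepsilon^{1/(2s_k+1)}\Xi$.

Put $C_2=\max(h_0^{-2},256C_1)$, and let $K$ be the power of two such that
$$C_2D\lambda^{m-1}\le K<2C_2D\lambda^{m-1}.$$
Then $\mu^{2/r}\lambda K^{2s'}\le C\varepsilon n$. Choose $\varepsilon$ so small that this bound implies $\lambda K^{2s'}\le\varepsilon_0n$ and $\mathbf p^\omega\in\mathcal B$ for all $\omega\in\Omega$, whenever $\mu\ge1$. Then choose $c_0$ so small that $2C_2D\le\mu\lambda$. This gives $\lambda\ge1$, $\mu\ge1$ and (15).

Lemma 4 now applies. Since $C_1\varkappa D\le\mu\lambda/256$, it yields
$$\sup_{\mathcal B}R_\infty\ge\frac{\mu\lambda}{256\,n}\ge c\,\frac{\Psi_k(D)}n .$$

For the first assertion, put $D'=\max(1,nR_k(\hat p,\mathbf p^0))$. Then $D'\le D$, so $\Psi_k(D')\ge\Psi_k(D)$. If $D'\le c_0\Psi_k(D')$, apply the second assertion with $D'$. Otherwise $D'>1$ for large $n$, and already $R_k(\hat p,\mathbf p^0)=D'/n>c_0\Psi_k(D)/n$. $\square$

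Theorems 1 and 2 solve the Problem at the uniform density up to logarithmic factors. In the corollaries below, $k\ge4$ and $A$ are fixed, $n\to\infty$, and $L>1$. As before, $0<r\le2$ and $s>1/r$. We write $\mathbf 1$ for the vector of uniform densities.

**Corollary 1.** *Put $\bar s=\min(s,s_k)$.*

1. *The estimator $\hat p^{\,1}$ has maximal risk $O(n^{-2\bar s/(2\bar s+1)})$ on every ball $\mathcal B(s,r,q,L)$, with an additional factor $\ln n$ in the exceptional cases.*
2. *If $R_k(\hat p,\mathbf 1)\le n^{-1+o(1)}$, then the maximal risk of $\hat p$ on $\mathcal B(s,r,q,L)$ is at least $n^{-2\bar s/(2\bar s+1)-o(1)}$, even for jointly independent observations.*
3. *We have $\bar s=s$ if and only if*
$$k\ge4\Big\lceil\frac{s+s'}{2s'}\Big\rceil .$$
*The right-hand side equals $4$ for $r=2$ and $8$ for $1\le r<2$.*

*Proof.* Apply Theorem 1 with $D=1$, and Theorem 2 with $p^0\equiv1$ and $D=n^{o(1)}$. The third assertion restates the inequality $2b-1\ge s/s'$. $\square$

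The hypothesis in the second assertion holds for every estimator whose risk $R_k$ has the rate exponent of the independent case on balls of arbitrarily high smoothness, since all these balls contain $\mathbf 1$. Thus, in the range $1\le r\le2$, $s>1/r$ considered in [1], a single estimator can attain the rates $n^{-2s/(2s+1)}$ on all balls if and only if $k\ge8$. For example, on a ball with $r=1$ and $s=2$, the estimator $\hat p^{\,1}$ has the rate $n^{-3/4}$ for $k=4,5$, the rate $n^{-7/9}$ for $k=6,7$, and the rate $n^{-4/5}$ for $k\ge8$. No fully adaptive estimator has a better exponent.

Adaptation can fail already for two balls.

**Corollary 2.** *Let $s_1>s$. Under $k$-wise independence, a single estimator can attain, up to logarithmic factors, both the rate $n^{-2s_1/(2s_1+1)}$ on $\mathcal B(s_1,2,2,L)$ and the rate $n^{-2s/(2s+1)}$ on $\mathcal B(s,r,q,L)$ if and only if*
$$(2s_1+1)(s-s_k)\le(2s+1)s' .$$

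*Proof.* Put $D=n^{1/(2s_1+1)}$. The stated inequality is equivalent to $\Psi_k(D)\le2n^{1/(2s+1)}$. If it holds, Theorem 1 shows that $\hat p^{\,D}$ attains both rates up to a logarithm. If it fails, $\Psi_k(D\ln^Cn)$ exceeds $n^{1/(2s+1)}$ by a power of $n$ for every $C$, and Theorem 2 applies with $p^0\equiv1$. $\square$

*Remark.* We have not determined whether the logarithms in Theorem 1 are necessary.
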